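# Equilibrium programming using best responses alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

We compute constrained equilibria in $\mathbb R^n$ when only best responses can be observed, with no access to payoffs, gradients or proximal steps. We treat general-sum convex-concave games with any number of players, nonlinear monotone variational inequalities with Lipschitz Jacobian, and sums of the two. The gap function must be bounded, and a ball inside the feasible set must be known. For the games, a randomized form of fictitious play finds an $\varepsilon$-equilibrium from a number of responses polynomial in $n$, in $\log(1/\varepsilon)$, and in the logarithms of two scale parameters. No smoothness or strong convexity is needed. For strongly monotone inequalities the same holds with an extra factor, polynomial in the ratio of curvature to monotonicity. For merely monotone ones the bound is polynomial in $1/\varepsilon$. Small errors in the responses are tolerated.

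*Keywords:* Equilibrium problems; Non-cooperative games; Variational inequalities; Best responses; Fictitious play; Oracle complexity

## 1. Introduction

An equilibrium program asks for a point that is a best response to itself:

$$x^*\in\operatorname{argmin}\{F(x^*,y)\mid y\in X\}.\tag{1.1}$$

Throughout, $X\subset\mathbb R^n$ is compact convex with diameter $R$, and contains a known ball with centre $c^0$ and radius $r>0$. (A set without interior is treated inside its affine hull.) The function $F:X\times X\to\mathbb R$ is convex in its second argument. The *Ky Fan function* and the *gap* are

$$K(x,y):=F(x,x)-F(x,y),\qquad V(x):=\sup_{y\in X}K(x,y)\ge0,$$

and we assume that $V$ is bounded. A point with $V(x)\le\varepsilon$ is an *$\varepsilon$-equilibrium*. A *$\delta$-response* to the belief $x$ is any $y\in X$ with $K(x,y)\ge V(x)-\delta$.

Iterating responses is unstable, and Flåm and Antipin [7] cured this by adding a proximal penalty to $F(x,\cdot)$. They also argued that equilibrium should be justified through repeated play, in which beliefs are formed and strategies then updated. But the penalty changes what the players optimize. It also extracts more information: a proximal step reveals a subgradient, whereas a response reveals only where a minimum lies.

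We ask whether the penalty can be dropped, leaving all the work to the formation of beliefs, and at what cost. Our answer concerns the following class.

**Definition 1.1.** Problem (1.1) has *curvature* $\kappa\ge0$ and *slack* $\lambda\ge0$ if

$$F(x,y)=F_0(x,y)+\langle m(x),y\rangle,$$

where:

(i) $K_0(x,y):=F_0(x,x)-F_0(x,y)$ is convex in $x$ and concave in $y$;

(ii) $m$ is continuously differentiable near $X$, and there is a seminorm $|h|=\langle Hh,h\rangle^{1/2}$, with $H$ symmetric positive semidefinite, such that for all $x,x'\in X$ and $h,h'\in X-X$,

$$\langle m'(x)h,h\rangle\ge\max\{0,\,|h|^2-\lambda\},\tag{1.2}$$

$$\big|\langle (m'(x)-m'(x'))h,h'\rangle\big|\le\kappa\,|x-x'|\,|h|.\tag{1.3}$$

We write $M>0$ for an upper bound on $V(x)+\kappa|x-x'|^2$ over $X\times X$.

The convex-concave games of [7] have $\kappa=\lambda=0$. Smooth strongly monotone variational inequalities have $\lambda=0$ and finite $\kappa$, although their Ky Fan functions need not be convex in $x$.

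The main result, Theorem 4.5, implies the following. If $\lambda\le\varepsilon/18$, then with probability at least $3/4$ an $\varepsilon$-equilibrium is found from

$$O\big((1+\kappa)^4n^{11}L^9\big)\ \text{ responses},\qquad L:=\big\lceil\max\{1,\ \ln(R/r),\ \log_2(30M/\varepsilon)\}\big\rceil .\tag{1.4}$$

The responses may err by $\varepsilon$ divided by a polynomial in $n,\kappa,L$. The algorithm never sees $F$, its decomposition, or any description of $X$ beyond the starting ball. Every belief is a convex combination of points of that ball and earlier responses.

Earlier work falls into three groups.

*Continuous time and its discretizations.* The best-response dynamics $\dot x=y-x$ decreases the gap exponentially in zero-sum games [17], in monotone population games [16], and in socially concave games [3]. Discrete versions lose this speed. Relaxation methods are known to converge under convex-concavity hypotheses [21]. Fictitious play converges in matrix games [19], but the classical rate deteriorates with the dimension [20], and convergence can be polynomially slow with arbitrarily small exponent [1]. Its analogue for variational inequalities was proposed in [12]. The rates in [9] for saddle problems need strong convexity and further geometric assumptions.

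*Responses in finite games.* Polynomial bounds for bimatrix games are given in [10] when one player has boundedly many strategies, while [15] uses payoff values as well. When costs depend linearly on finitely many unknown parameters, observed choices yield cuts in parameter space [11]. Our costs have no such parametrization.

*Cutting planes.* These give complexity polynomial in $n$ and $\log(1/\varepsilon)$ for monotone problems [18], and even under the Minty condition [2]. They require values of the operator, which responses do not supply.

We know of no published bound polynomial in $n$ and $\log(1/\varepsilon)$, from responses alone, for general-sum convex-concave games or for nonlinear variational inequalities on general convex sets. The exponents in (1.4) are large, so the result concerns complexity rather than practice. We make no claim for problems that satisfy only the weaker monotonicity condition of [7, Definition 1.2].

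Section 2 lists examples, Section 3 states the algorithm, and Section 4 analyses it.

## 2. Examples

**Convex-concave games.** Player $i\in I$ chooses $x_i\in X_i$ to minimize $F_i(x_{-i},x_i)$, which is convex in $x_i$. For weights $\rho_i>0$ put $X=\prod_iX_i$ and

$$F(x,y)=\sum_i\rho_iF_i(x_{-i},y_i).$$

A response is the list of individual best replies, and $V$ is the weighted sum of the gains from deviating. If $K$ is convex-concave, Definition 1.1 holds with $m=0$, $H=0$ and $\kappa=\lambda=0$. Exact responses do not depend on the weights, so these need not be known.

The hypothesis holds when each $F_i$ is concave in $x_{-i}$ and $\sum_i\rho_iF_i$ is convex; these are the socially concave games of [6]. Two instances are:

- the multi-product Cournot oligopoly of [7, Example 2.4], with affine demand and arbitrary convex production costs;
- the contest $F_i(x)=c_i(x_i)-v_ix_i/\sum_jx_j$ on a box in the open positive orthant, with $c_i$ convex, $v_i>0$ and $\rho_i=1/v_i$.

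Although $K$ is a saddle function, only one side of it can be queried. The players maximize $K(x,\cdot)$, and nobody minimizes $K(\cdot,y)$.

**Variational inequalities.** Let $F(x,y)=\phi(y)+\langle m(x),y\rangle$, with $\phi$ convex and possibly nonsmooth, and let $m'$ be $\beta$-Lipschitz. When $\phi=0$, a response is the linear minimization step of the conditional gradient method, or the all-or-nothing assignment in a traffic network.

If $m$ is strongly monotone with modulus $\mu>0$, take $|h|^2=\mu\|h\|^2$. This gives

$$\lambda=0,\qquad \kappa=\beta R/\mu .\tag{2.1}$$

The Lipschitz constant of $m$ itself does not enter $\kappa$. If $m$ is merely monotone, choose any $\lambda>0$ and take $|h|^2=\lambda\|h\|^2/R^2$. This gives

$$\kappa=\beta R^3/\lambda .\tag{2.2}$$

In both cases any positive $M\ge\sup V+\beta R^3$ will do, and $\phi(y)$ may be replaced by any $F_0$ satisfying (i).

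These problems are generally not convex-concave. For $m(x)=e^x$ on $[0,3]$ and $\phi=0$, the second derivative of $K$ in $x$ is $e^x(2+x-y)$, which changes sign.

The next two examples show what can be hoped for.

**Example 2.1** (Relaxation is slow for all step sizes). Let $X$ be the unit disc and $F(x,y)=\langle Sx,y\rangle$, where $S$ is rotation by a right angle. Then $V(x)=\|x\|$, and the response $y$ to $x\ne0$ is a unit vector orthogonal to $x$. For every $\alpha$,

$$\|x+\alpha(y-x)\|^2=(1-\alpha)^2\|x\|^2+\alpha^2\ge\frac{\|x\|^2}{1+\|x\|^2}.$$

So $V^{-2}$ grows by at most one per step, and order $\varepsilon^{-2}$ steps are needed. □

**Example 2.2** (A logarithm is necessary). Let $X=[-1,1]$ and $F(x,y)=(x-b)y$, with $b$ uniform on $[-\frac12,\frac12]$. Then $V(x)\ge|x-b|/2$, and responses can be taken in $\{-1,1\}$. For each outcome of an algorithm's random choices, $k$ responses allow at most $2^k$ outputs. Each output is an $\varepsilon$-equilibrium with probability at most $4\varepsilon$. Success with probability $3/4$ therefore requires $k\ge\log_2(1/\varepsilon)-3$. □

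## 3. The algorithm

We try to follow the best-response dynamics for time $L$, which should reduce the gap by the factor $e^{-L}$. There are three obstacles.

First, responses jump. We therefore replace the single belief by a random belief in a polytope, and average the responses. Such smoothing is classical [13,4].

Second, as in Example 2.1, the average response may be very far away compared with the size of the polytope. Only a tiny time step is then safe. We reweight the responses so that, whenever this happens, the step enlarges the polytope. Its volume is bounded, so time must advance. Rank-one rescaling with a volume argument is familiar from [5], and adaptive sampling shapes from [14]. The particular reweighting (3.2)–(3.3) below is what makes rescaling possible without gradients or values.

Third, the gap may be huge on a part of the polytope too small to be sampled. We therefore sample near the vertices of nested polytopes, with geometrically decreasing weights. Each layer then controls the one inside it.

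Fix an integer $L\ge1$, a number $\theta\ge9$, and a failure probability $\zeta\in(0,1)$. Put

$$\omega=\frac1{3L+3},\quad \gamma=\frac{\zeta}{3\cdot10^4\,\theta n^5L^3},\quad N=\Big\lceil\frac{2\cdot10^6\,\theta^2n^5L^4}{\zeta^2}\Big\rceil,\quad T=\Big\lceil\frac{8\theta nL}{\gamma}\Big\rceil.\tag{3.1}$$

Let $\Xi:=\{\xi\mid\|\xi\|_1\le1\}$. For $s=1,\dots,L$, let $\nu_s$ be the law of $3s\omega e+\upsilon$. Here $e$ is uniform on the $2n$ signed coordinate vectors $\pm e_i$, and $\upsilon$ is independent of $e$ and uniform on $[-\omega/n,\omega/n]^n$. Set

$$\pi_s:=\frac{2^{-s}}{1-2^{-L}},\qquad \nu:=\sum_{s=1}^L\pi_s\nu_s .$$

These probability measures are symmetric and supported in the interior of $\Xi$.

**Algorithm.** Start with $c=c^0$ and $B=rI$. Repeat the following stage $T$ times, and then output $c$.

1. **Observe.** For each $s$, draw $N$ independent points from $\nu_s$ and adjoin their negatives. Give each of these $2N$ points the weight $\pi_s/(2N)$. Call all the points $\xi_j$ and their weights $p_j$. Obtain a $\delta$-response $y_j$ to each belief $x_j:=c+B\xi_j$.

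2. **Reweight.** Choose $a\in\mathbb R^n$ with $\|a\|\le1$ such that
$$z:=\sum_jp_j\big(1+\langle a,\xi_j\rangle\big)y_j,\qquad \eta:=B^{-1}(z-c)\tag{3.2}$$
satisfy
$$\langle a,\eta\rangle=\|\eta\|.\tag{3.3}$$

3. **Update.** With $\alpha:=\gamma/(\|\eta\|+2\theta n)$, replace $c,B$ by
$$c^+:=c+\alpha(z-c),\qquad B^+:=(1-\theta\alpha)B+\alpha(z-c)a^{\top}.\tag{3.4}$$

The following remarks show that this is well defined.

- Write $w(\xi):=1+\langle a,\xi\rangle$, so that $0\le w\le2$ on $\Xi$. Since $\sum_jp_j\xi_j=0$, the numbers $p_jw(\xi_j)$ are convex weights. Thus $z\in X$.

- We have $\theta\alpha\le\frac12$ and
$$c^++B^+\xi=(1-\theta\alpha)(c+B\xi)+\alpha w(\xi)z+\alpha(\theta-w(\xi))c .$$
For $\xi\in\Xi$ this is a convex combination. Hence $c+B\Xi\subset X$ at all stages, without any projection. Lemma 4.2 shows that $B$ stays nonsingular, so every belief $x_j$ is interior to $X$.

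- Step 2 needs only linear algebra and one root of a polynomial of degree $2n$, much as in [8]. Write $\eta=\eta_0+Aa$, where $\eta_0$ and the matrix $A$ are determined by the observations. Put
$$Q(t):=tI-A,\qquad P(t):=Q(t)Q(t)^{\top}-\eta_0\eta_0^{\top}.$$
For large $t$ the matrix $P(t)$ is positive definite. Let $t$ be the largest nonnegative root of $\det P$, or $t=0$ if there is none. Then $P(t)$ is positive semidefinite, which means that $Q(t)a=\eta_0$ has a solution with $\|a\|\le1$. If $t>0$, it has one with $\|a\|=1$. Indeed, for nonsingular $Q(t)$ this is what $\det P(t)=0$ says, and otherwise we may add a vector from the kernel. In every case $\eta=ta$, and (3.3) holds.

- Ties and errors in the responses may be chosen adversarially, with knowledge of the past and of the entire current sample.

## 4. Convergence

We need four lemmata. The first is the only place where Definition 1.1 is used. For $c\in X$ put

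$$V_c(x):=V(x)+\kappa|x-c|^2\in[0,M].$$

**Lemma 4.1** (Averaged responses). *The function $V_c$ is convex. Let $y_j$ be $\delta$-responses to finitely many interior points $x_j$ of $X$. Then there are affine functions $\ell_j$ with $\ell_j\le V_c$ on $X$ and $\ell_j(x_j)\ge V_c(x_j)-\delta$, such that for all convex weights $q_j$, with $z=\sum_jq_jy_j$,*

$$\sum_jq_j\ell_j(z)\le\Big(3+\frac92\kappa\Big)\sum_jq_j\big[V_c(c)-\ell_j(c)\big]+\lambda.\tag{4.1}$$

**Proof.** Let $m_x(x'):=m(x)+m'(x)(x'-x)$. Integrating (1.3) gives

$$\big|\langle m(x')-m_x(x'),h'\rangle\big|\le\tfrac\kappa2|x'-x|^2\qquad(h'\in X-X).\tag{4.2}$$

Define

$$k_y(x'):=\langle m(x'),x'-y\rangle+\kappa|x'-c|^2,$$

$$t_{x,y}(x'):=\langle m_x(x'),x'-y\rangle-\langle m'(x)(x'-x),x'-x\rangle+\kappa|x'-c|^2-\kappa|x'-x|^2 .$$

The quadratic terms in $t_{x,y}$ cancel, so it is affine. By (4.2) and (1.2),

$$k_y(x')-t_{x,y}(x')\ge\tfrac\kappa2|x'-x|^2,\qquad k_y(x)=t_{x,y}(x).\tag{4.3}$$

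Hence $k_y$ is convex, and so is $V_c=\sup_y[K_0(\cdot,y)+k_y]$.

Let $\ell_j^0$ be an affine minorant of $K_0(\cdot,y_j)$ that is exact at $x_j$, and put $\ell_j:=\ell_j^0+t_{x_j,y_j}$. Then

$$\ell_j(x_j)=K(x_j,y_j)+\kappa|x_j-c|^2\ge V_c(x_j)-\delta .$$

By (4.3), $\ell_j\le V_c-\frac\kappa2|\cdot-x_j|^2$. In particular, with $d_j:=|x_j-c|$,

$$\kappa d_j^2\le2\big[V_c(c)-\ell_j(c)\big].\tag{4.4}$$

It remains to evaluate at $z$. Concavity in the second argument gives

$$\sum_jq_j\ell_j^0(z)\le\sum_jq_jK_0(z,y_j)\le K_0(z,z)=0 .$$

For the other part put $b_j:=|z-x_j|$. We have $|z-c|^2-b_j^2\le d_j^2+2d_jb_j$ and

$$m_{x_j}(z)-m_c(z)=\big[m(x_j)-m_c(x_j)\big]+\big(m'(x_j)-m'(c)\big)(z-x_j).$$

So (4.2), (1.3) and (1.2) yield

$$\begin{aligned}t_{x_j,y_j}(z)-\langle m_c(z),z-y_j\rangle&\le\tfrac32\kappa d_j^2+3\kappa d_jb_j-b_j^2+\lambda\\&\le\big(\tfrac32+\tfrac94\kappa\big)\kappa d_j^2+\lambda .\end{aligned}$$

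Average with the weights $q_j$. The inner product on the left vanishes, and (4.4) gives (4.1). □

Write $c^k,B^k,\alpha_k$ for the quantities at stage $k=0,1,\dots$. The next lemma says that time advances, however small individual steps may be. It holds for every sample and for arbitrary answers $y_j\in X$.

**Lemma 4.2** (Time advances). *All $B^k$ are nonsingular. If $L\ge\ln(R/r)$, then $\sum_{k<T}\alpha_k\ge L$.*

**Proof.** By (3.4), $B^{-1}B^+=(1-\theta\alpha)I+\alpha\eta a^{\top}$. Using (3.3),

$$\frac{\det B^+}{\det B}=(1-\theta\alpha)^{n-1}\big(1-\theta\alpha+\alpha\|\eta\|\big)\ge(1-\theta\alpha)^n\big(1+\alpha\|\eta\|\big)>0 .$$

Since $\theta\alpha\le\frac12$ and $\alpha\|\eta\|=\gamma-2\theta n\alpha\le1$, we obtain

$$\ln\frac{\det B^+}{\det B}\ge-2\theta n\alpha+\tfrac12\alpha\|\eta\|=\tfrac12\gamma-3\theta n\alpha .$$

The columns of $B^T$ are differences of points in $X$, so $\det B^T\le R^n$. Also $\det B^0=r^n$. Summing over the stages,

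$$nL\ge\tfrac12T\gamma-3\theta n\sum_{k<T}\alpha_k\ge4\theta nL-3\theta n\sum_{k<T}\alpha_k .$$

The claim follows because $\theta\ge1$. □

The third lemma explains the choice of $\nu$. Put $\sigma:=2^{-L}M$.

**Lemma 4.3** (Nested layers). *Let $v:\Xi\to[0,M]$ be convex and $0<h\le\omega$. Define*

$$S_s:=\max\{v(\xi)\mid\|\xi\|_1\le3(s+1)\omega\},\qquad D(\xi):=\sum_{i=1}^n\big[v(\xi+he_i)+v(\xi-he_i)-2v(\xi)\big].$$

*Then:*

*(a) $\sum_s\pi_sS_s\le4n\big(\int v\,d\nu+\sigma\big)$.*

*(b) For $\nu_s$-almost every $\xi$, the gradient $g(\xi)$ of $v$ exists, $\|g(\xi)\|\le\sqrt n\,S_s/\omega$, and*

$$v(\xi+u)\le v(\xi)+\langle g(\xi),u\rangle+D(\xi)\quad\text{whenever }\|u\|_1\le h.\tag{4.5}$$

*(c) $\int D\,d\nu_s\le n^2h^2S_s/\omega^2$.*

**Proof.** (a) The maximum $S_s$ is attained at a vertex. For $s<L$, nonnegativity and Jensen's inequality give

$$S_s\le\sum_{e=\pm e_i}v\big(3(s+1)\omega e\big)\le2n\int v\,d\nu_{s+1}.$$

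Now use $\pi_s=2\pi_{s+1}$, together with $\pi_LS_L\le2\sigma$.

(b) The support of $\nu_s$ lies in $\{\|\xi\|_1\le(3s+1)\omega\}$. Any segment parallel to a coordinate axis inside $\{\|\xi\|_1\le(3s+2)\omega\}$ can be prolonged by $\omega$ at both ends within the set where $0\le v\le S_s$. By convexity, the slope of $v$ on that segment is at most $S_s/\omega$ in absolute value. This bounds the gradient, which exists almost everywhere.

The function $u\mapsto v(\xi+u)-v(\xi)-\langle g(\xi),u\rangle$ is convex and nonnegative. On $\{\|u\|_1\le h\}$ it is therefore at most the sum of its values at the vertices $\pm he_i$. That sum is $D(\xi)$.

(c) Put $\tau=\omega/n$. Condition on $e$ and on all coordinates of $\upsilon$ except the $i$th. Let $\varphi$ be the resulting function of that coordinate. Then

$$\begin{aligned}&\int_{-\tau}^{\tau}\big[\varphi(t+h)+\varphi(t-h)-2\varphi(t)\big]dt\\&\quad=\int_0^h\big[\varphi(\tau+t)-\varphi(\tau+t-h)\big]dt-\int_0^h\big[\varphi(t-\tau)-\varphi(t-\tau-h)\big]dt .\end{aligned}$$

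By the slope bound this is at most $2h^2S_s/\omega$. Divide by $2\tau$ and sum over $i$. □

Progress is measured by a quantity that the algorithm cannot evaluate:

$$\Phi_k:=\int V_{c^k}(c^k+B^k\xi)\,d\nu(\xi)\ \ge\ V(c^k).$$

The inequality is Jensen's.

**Lemma 4.4** (Descent). *Suppose $\theta\ge9(1+\kappa)$. Then there are random variables $E_k\ge0$ with $\mathbb E\,E_k\le\zeta/T$ such that, almost surely,*

$$\Phi_{k+1}\le(1-\alpha_k)\Phi_k+E_k(\Phi_k+\sigma)+\alpha_k\lambda+2\delta.\tag{4.6}$$

**Proof.** Condition on the past, drop the index $k$, and put $v(\xi):=V_c(c+B\xi)$. By (3.4),

$$c^++B^+\xi=c+B\big(\xi+u(\xi)\big),\qquad u(\xi):=\alpha\big(w(\xi)\eta-\theta\xi\big).$$

On $\Xi$ we have

$$\|u(\xi)\|_1\le\alpha\big(2\sqrt n\,\|\eta\|+\theta\big)\le h:=2\sqrt n\,\gamma\le\omega .$$

Apply Lemma 4.3 with this $h$. For a function $f$ of $\xi$, write $\bar f:=\int f\,d\nu$ and $\hat f:=\sum_jp_jf(\xi_j)$. Thus $\Phi_k=\bar v$.

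*The new potential.* The point $c^+$ is the mean of $c^++B^+\xi$ under $\nu$. Replacing the centre $c^+$ by $c$ can therefore only increase the quadratic term. With (4.5), this gives

$$\Phi_{k+1}\le\int v(\xi+u(\xi))\,d\nu\le\bar v+\int\langle g,u\rangle\,d\nu+\bar D.\tag{4.7}$$

*Descent on the sample.* Take $\ell_j$ from Lemma 4.1, and write $u_j,g_j,w_j$ for the values at $\xi_j$. By (4.5),

$$\ell_j(x_j-Bu_j)\le v(\xi_j-u_j)\le v(\xi_j)-\langle g_j,u_j\rangle+D(\xi_j).$$

Moreover $v(\xi_j)\le\ell_j(x_j)+\delta$ and $Bu_j=\alpha[w_j(z-c)+\theta(c-x_j)]$. Since $\ell_j$ is affine,

$$\langle g_j,u_j\rangle\le\alpha\Big[w_j\big(\ell_j(z)-\ell_j(c)\big)+\theta\big(\ell_j(c)-\ell_j(x_j)\big)\Big]+D(\xi_j)+\delta.\tag{4.8}$$

Let $\Delta:=\sum_jp_j[v(0)-\ell_j(c)]$, a sum of nonnegative terms. Use (4.1) with $q_j=p_jw_j\le2p_j$ to get

$$\sum_jp_jw_j\big(\ell_j(z)-\ell_j(c)\big)\le(8+9\kappa)\Delta-v(0)+\lambda .$$

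Also

$$\theta\sum_jp_j\big(\ell_j(c)-\ell_j(x_j)\big)\le\theta\big(v(0)-\Delta-\hat v+\delta\big).$$

We have $\theta\ge8+9\kappa$, and $v(0)\le\hat v$ because the sample has mean zero. So the last two right-hand sides add up to at most $-\hat v+\lambda+\theta\delta$. As $\theta\alpha\le1$, averaging (4.8) yields

$$\sum_jp_j\langle g_j,u_j\rangle\le-\alpha\hat v+\alpha\lambda+2\delta+\hat D.\tag{4.9}$$

*From the sample to $\nu$.* The field $u$ depends on the sample, but it is affine in $\xi$. Consequently $\langle g(\xi),u(\xi)\rangle$ is the Frobenius product of the $n\times(n+1)$ matrices

$$G(\xi):=g(\xi)\,(1,\ \xi^{\top}),\qquad U:=\alpha\,(\eta,\ \ \eta a^{\top}-\theta I).$$

Here $\|U\|_F\le\alpha(\sqrt2\,\|\eta\|+\theta\sqrt n)\le\sqrt2\,\gamma$, and $\alpha\le\gamma$. Combining (4.7) and (4.9) gives

$$\Phi_{k+1}\le(1-\alpha)\Phi_k+Z+\alpha\lambda+2\delta,$$

$$Z:=\gamma|\hat v-\bar v|+\sqrt2\,\gamma\,\|\hat G-\bar G\|_F+\hat D+\bar D .$$

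The variable $Z$ does not depend on the current responses.

*The size of $Z$.* On layer $s$ we have $0\le v\le S_s$ and $\|G\|_F\le\sqrt{2n}\,S_s/\omega$. The sample average on that layer is the mean of two averages, each over $N$ independent draws from $\nu_s$. The variance bound and Lemma 4.3(c) therefore give, conditionally on the past,

$$\mathbb E\,Z\le\Big(\sum_s\pi_sS_s\Big)\Big[\frac{\gamma}{\sqrt N}+\frac{2\gamma\sqrt n}{\omega\sqrt N}+\frac{8n^3\gamma^2}{\omega^2}\Big].$$

Put $E_k:=Z/(\Phi_k+\sigma)$. Use Lemma 4.3(a), $1/\omega\le6L$ and $T\gamma\le9\theta nL$. By (3.1),

$$T\,\mathbb E\,E_k\le36\,\theta n^2L\Big[\frac{18\sqrt n\,L}{\sqrt N}+288\,n^3L^2\gamma\Big]\le(0.46+0.35)\,\zeta\le\zeta .\qquad\square$$

We can now prove the main result.

**Theorem 4.5** (Convergence from responses alone). *Suppose (1.1) has curvature $\kappa$ and slack $\lambda$. Let $\theta\ge9(1+\kappa)$ and $L\ge\ln(R/r)$. The algorithm uses*

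$$2LNT=O\big(\theta^4n^{11}L^9\zeta^{-3}\big)$$

*$\delta$-responses, with an absolute implied constant. With probability at least $1-\zeta$, its output satisfies*

$$V(c^T)\le10\cdot2^{-L}M+6\lambda+6T\delta .$$

**Proof.** The count follows from (3.1). By Markov's inequality, $\sum_{k<T}E_k\le1$ with probability at least $1-\zeta$. Work on that event, and put $Y_k:=\Phi_k+\sigma$. By (4.6),

$$Y_{k+1}\le\exp(E_k-\alpha_k)\,Y_k+\alpha_k(\sigma+\lambda)+2\delta .$$

Let $A_k:=\sum_{k\le j<T}\alpha_j$. Since $\alpha_k\le2(1-\exp(-\alpha_k))$, telescoping gives $\sum_k\alpha_k\exp(-A_{k+1})\le2$. Unrolling the recursion,

$$Y_T\le\exp(1)\big[\exp(-A_0)\,Y_0+2(\sigma+\lambda)+2T\delta\big].$$

By Lemma 4.2, $A_0\ge L$. Also $Y_0\le2M$, so $\exp(-A_0)Y_0\le2\sigma$. Hence

$$V(c^T)\le Y_T-\sigma\le10\sigma+6\lambda+6T\delta .\qquad\square$$

**Corollary 4.6.** *Let $L$ be as in (1.4), and let the responses have error $\delta\le\varepsilon/(18T)$. With probability at least $3/4$, an $\varepsilon$-equilibrium is found from:*

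*(a) $O(n^{11}L^9)$ responses, in every convex-concave game with bounded gap;*

*(b) $O\big((1+\beta R/\mu)^4n^{11}L^9\big)$ responses, if $F(x,y)=F_0(x,y)+\langle m(x),y\rangle$ has bounded gap, $K_0$ is convex-concave, $m'$ is $\beta$-Lipschitz, and $m$ is strongly monotone with modulus $\mu$;*

*(c) $O\big((1+\beta R^3/\varepsilon)^4n^{11}L^9\big)$ responses, if $m$ in (b) is merely monotone.*

**Proof.** Apply Theorem 4.5 with $\zeta=\frac14$ and $\theta=9(1+\kappa)$. Use $\kappa=\lambda=0$ for (a), formula (2.1) for (b), and formula (2.2) with $\lambda=\varepsilon/18$ for (c). □

Corollary 4.6 uses upper bounds on $\kappa$, $M$ and $R$ to set the parameters. Asymptotically these can be dispensed with.

**Theorem 4.7** (Convergence with unknown constants). *Suppose (1.1) has finite curvature and zero slack, and responses are exact. For $L=1,2,\dots$, run the algorithm afresh with $\theta=9L$ and $\zeta=1/(2L^2)$. Let $\bar x^k$ be the output of the last run completed within $k$ responses. There is $C>0$, depending only on $n$, such that almost surely*

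$$V(\bar x^k)\le\exp\big(-Ck^{1/20}\big)\quad\text{for all large }k .$$

**Proof.** Run $L$ uses $O(n^{11}L^{19})$ responses, so the first $L$ runs use $O(n^{11}L^{20})$. Theorem 4.5 applies once $L\ge\max\{1+\kappa,\ln(R/r)\}$. The failure probabilities are summable. By the Borel–Cantelli lemma, almost surely all but finitely many runs end with gap at most $10\cdot2^{-L}M$. □

In a game this is a process of repeated play. Beliefs depend only on public random draws and past actions. Each player replies optimally to the current belief, without knowing the costs of the others. In every convex-concave game with bounded gap, the gap at the beliefs $\bar x^k$ then almost surely falls faster than any power of the number of rounds.
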